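# On wrongly guarded fixpoints, and the exact degree of the μ-calculus on lossy channel systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that model checking the modal μ-calculus on lossy channel systems is computable in the limit, at every alternation depth, and we determine its many-one degree. With ordinals written in Cantor normal form, it is complete for level $\omega^{\omega^{\omega^\omega}}$ of Ershov's hierarchy. For CTL and the alternation-free fragment the level is $\omega^{\omega^\omega}$. Both lower bounds hold for a fixed formula and one channel, with the message alphabet part of the input.

## 1 Introduction

*Symbolic model checking* evaluates fixpoint terms over finitely described sets of states. For well-quasi-ordered state spaces, Baier, Bertrand and Schnoebelen [5,6] gave a syntactic criterion for termination: least fixpoints must be guarded by an operator returning upward-closed sets, and greatest fixpoints by one returning downward-closed sets.

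On a *lossy channel system* (LCS), every modality carries a guard. Indeed $\mathit{Pre}(X)=\mathit{Pre}(C_\uparrow X)$ and $\widetilde{\mathit{Pre}}(X)=\widetilde{\mathit{Pre}}(K_\downarrow X)$, where $C_\uparrow X$ is the upward closure of $X$ and $K_\downarrow X$ is its largest downward-closed subset. So the formulas that escape the criterion, such as $\exists\Box V=\nu X.\,V\cap \mathit{Pre}(C_\uparrow X)$, do have guards, but of the wrong polarity. *What is a guard of the wrong polarity worth?*

It does not give decidability [2]. It does force the fixpoints to be regular, so they can be defined by quantifying over automata. This costs one quantifier alternation for each fixpoint alternation, and one might expect the μ-calculus to climb the arithmetical hierarchy. It does not.

**Our contribution.** A problem is *$\alpha$-c.a.* if some algorithm guesses the answer and is eventually right, while decreasing an ordinal counter below $\alpha$ whenever it changes its guess. Throughout, let
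$$\Lambda=\omega^{\omega^\omega}.$$
For LCS's with regular guards and regular atomic propositions, we prove the following (Theorem 5.4).

- Model checking the modal μ-calculus is many-one complete for the $\omega^\Lambda$-c.a. sets.
- Model checking CTL, or the alternation-free μ-calculus, is many-one complete for the $\Lambda$-c.a. sets.

The first problem is already hard for a fixed formula with one alternation. Thus the first alternation strictly raises the many-one degree, and further alternations do not. Computability in the limit comes from a general theorem on parity games over a well-quasi-order (WQO).

**Related work.** Abdulla and Jonsson [2] proved recurrent reachability and CTL undecidable for LCS's. Further undecidability results are in [15] and, for parity games, in [1]. Schnoebelen [17] places individual liveness problems for lossy counter machines at the first level of the arithmetical hierarchy. For CTL, mere membership in $\Delta^0_2$ follows easily from bounds of that kind, and we claim no novelty for it. We know of no earlier $\Delta^0_2$ bound for the full calculus, and of no exact classification for either logic. On the decidable side, reachability is $\mathbf F_{\omega^\omega}$-complete [8,16].

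We borrow several techniques. Ordinal bounds on mind changes come from [11,12], and were combined with Higman's lemma in [7]. Lemma 2.2 is an effective form of known bounds on order types [3,13,18], and Lemma 4.3 follows [13]. Our "claims" adapt Walukiewicz's summaries for pushdown games [19]. Restarting a space-bounded computation until losses cease is an idea from [2,15].

## 2 Parity games over a well-quasi-order

We assume familiarity with WQO's and with the μ-calculus [4]. A sequence is *bad* if no element is below a later one. Words are ordered by the subword ordering $\sqsubseteq$. Finite subsets of a WQO are ordered by letting $E\le F$ when each element of $E$ is below some element of $F$. Both orderings are WQO's by Higman's lemma. A *basis* of an upward-closed set is a finite set that generates it.

**Approximations.** Counters are ordinals below $\varepsilon_0$, always written in Cantor normal form. An *$\alpha$-approximation* of a function $F$ consists of total computable functions $b(x,s)$ and $\gamma(x,s)<\alpha$ such that

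- $\gamma(x,s+1)\le\gamma(x,s)$, strictly if $b(x,s+1)\neq b(x,s)$;
- $b(x,s)=F(x)$ for all large $s$.

A set is *$\alpha$-c.a.* (computably approximable) if its characteristic function has an $\alpha$-approximation.

**Fact 2.1 ([9,11]).** *Every $\alpha$-c.a. set is Turing reducible to the halting problem. For $\omega\le\alpha<\beta<\varepsilon_0$, some $\beta$-c.a. set is not $\alpha$-c.a.*

Our counters will come from the next lemma.

**Lemma 2.2 (Ranking bad sequences).** *Given an alphabet $\Gamma$ of $n$ letters, one can compute*

1. *an ordinal $r(s)\le\omega^{\omega^n}$ for each finite bad sequence $s$ of words, and*
2. *an ordinal $R(t)\le\omega^{\omega^{\omega^n}}$ for each finite bad sequence $t$ of finite sets of words,*

*so that both strictly decrease when the sequence is extended.*

*Proof.* Say that $x$ *extends* $s$ if appending $x$ to $s$ gives a bad sequence.

(1) A *product* is a concatenation of atoms $(a+\varepsilon)$, of weight $1$, and $D^*$ with $D\subseteq\Gamma$, of weight $\omega^{|D|}$. Its weight is the natural sum of the weights of its atoms. We maintain a finite list of products covering all words that extend $s$, starting from $\Gamma^*$. Let $r(s)$ be the natural sum of $\omega^{\mathrm{weight}}$ over the list.

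When $x$ is appended, pick a listed product containing $x$, and factor $x=x_1\cdots x_m$ along its atoms. If $y=y_1\cdots y_m$ is in this product and $x\not\sqsubseteq y$, then $x_i\not\sqsubseteq y_i$ for some $i$, and $x_i\ne\varepsilon$. If atom $i$ is $(a+\varepsilon)$, then $y_i=\varepsilon$. If it is $D^*$ and $x_i=a_1\cdots a_l$, greedy matching gives
$$y_i\in(D\setminus a_1)^*(a_1+\varepsilon)(D\setminus a_2)^*\cdots(a_{l-1}+\varepsilon)(D\setminus a_l)^* .$$
In both cases $y_i$ lies in a product of smaller weight than atom $i$. We can therefore replace the chosen product by at most $m$ products of smaller weight.

(2) We maintain a finite list of bad sequences of words, starting from the empty sequence. The invariant is that each set $F$ extending $t$ is *served* by some listed $s$, meaning that every word of $F$ extends $s$. Let $R(t)$ be the natural sum of $\omega^{r(s)}$ over the list.

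When $E$ is appended, pick an $s$ serving $E$ and replace it by the sequences $s\cdot x$ for $x\in E$. This decreases $R$. Suppose $F$ extends $t\cdot E$ and was served by $s$. As $E\not\le F$, some $x\in E$ is below no word of $F$, and $s\cdot x$ serves $F$. ∎

**Lossy games.** Parity games are played by $A$ and $B$, with priorities from a finite set $\Pi$. A player who cannot move loses. An infinite play is won by $A$ iff the greatest priority seen infinitely often is even.

**Definition 2.3.** A *lossy game* is a finitely branching parity game with a well-quasi-ordered set $(L,\sqsubseteq)$ of *loss positions*, such that:

1. if $u\sqsubseteq v$, then $u$ and $v$ have the same owner and priority, and each successor of $u$ is a successor of $v$;
2. every infinite play visits $L$ infinitely often.

It is *effective* if owners, priorities, successor lists, $L$ and $\sqsubseteq$ are computable. A *word coding* is a computable map $e:L\to\Gamma^*$, with $\Gamma$ finite, such that $e(u)\sqsubseteq e(v)$ implies $u\sqsubseteq v$.

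Let $L_A,L_B$ be the loss positions of each player. Let $\mathit{Own}\subseteq L$ be the set of loss positions won by their owner. It is upward-closed by condition 1.

For tuples of ordinals indexed by the odd priorities in decreasing order, let $\ge_p$ compare lexicographically the components of index at least $p$.

**Fact 2.4 (Signatures [10,19]).** *Parity games are determined. On her winning region $\mathit{Win}$, player $A$ has a positional strategy $\sigma$ and an assignment $\mathrm{sig}$ of such tuples with the following property. Every move $u\to v$ consistent with $\sigma$, where $u\in \mathit{Win}$ has priority $p$, satisfies $v\in\mathit{Win}$ and $\mathrm{sig}(u)\ge_p\mathrm{sig}(v)$, strictly if $p$ is odd. Conversely, any strategy with this property wins from all of $\mathit{Win}$.*

The next lemma, like those after it, holds with the players exchanged.

**Lemma 2.5.** *In a lossy game, $A$ has a positional strategy winning from all of $\mathit{Win}$ under which, from each position of $\mathit{Win}$, only finitely many positions are reachable up to and including the first visit to $L_B$.*

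*Proof.* Take $\sigma$ and $\mathrm{sig}$ from Fact 2.4. The product of $\sqsubseteq$ with the lexicographic ordering is a WQO. So there is a finite $M\subseteq L_A\cap\mathit{Win}$ such that each $u\in L_A\cap\mathit{Win}$ has some $u'\in M$ with $u'\sqsubseteq u$ and $\mathrm{sig}(u')\le\mathrm{sig}(u)$.

Let $A$ move from $u$ to $\sigma(u')$, and follow $\sigma$ elsewhere. These moves are legal by condition 1 and satisfy the inequalities of Fact 2.4. The new strategy is therefore winning, and its moves from $L_A$ have finitely many targets. From each target, and from the initial position, the tree of plays cut at their first loss position is finite, by condition 2 and König's lemma. ∎

**Claims.** Consider a play from $u\in L_A$ that meets $L_B$. Its *exit* is $(p,v)$, where $v$ is its first position in $L_B$ and $p$ is the greatest priority from $u$ to $v$ inclusive. Exits are ordered by equality on $p$ and by $\sqsubseteq$ on $v$.

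A *claim* of $A$ is a pair $(u,E)$ with *head* $u\in L_A$ and finite $E\subseteq\Pi\times L_B$. It is *valid* if $A$ has a strategy from $u$ under which each play either avoids $L_B$ and is won by $A$, or has its exit below an element of $E$. Claims of $B$ are symmetric. The componentwise ordering on claims is a WQO.

**Lemma 2.6.** *The set of valid claims is upward-closed. In an effective lossy game it is computably enumerable (c.e.), uniformly in the game.*

*Proof.* A larger head offers more moves at the same priority, and a larger $E$ allows more exits. This gives upward closure.

For a claim $(u,E)$ of $A$, add to each position the greatest priority seen so far. Turn the positions over $L_B$ into dead ends, won by $A$ exactly when the exit is below an element of $E$. The claim is valid iff $A$ wins this game from $u$.

The new game is lossy, with loss positions $L_A\times\Pi$, none of them owned by $B$. By Lemma 2.5, if $A$ wins it, she does so with a positional strategy that confines the play to a finite set. We can search for such a set and strategy. It suffices to check that the set is closed under the strategy and under all moves of $B$, that $A$ is never stuck, and that every cycle has an even greatest priority. ∎

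A finite set $\mathcal B$ of claims defines a *summary game* on $L$. At $y\in L$, the owner picks $(u,E)\in\mathcal B$ with $u\sqsubseteq y$, and the opponent picks $(p,v)\in E$. This round has priority $p$, and play continues at $v$. A player with no available choice loses.

**Lemma 2.7.** *If $\mathcal B$ is a basis of the valid claims of both players, every loss position has the same winner in the summary game as in the original game.*

*Proof.* By determinacy and symmetry, it suffices to turn the strategy $\sigma$ of Lemma 2.5 into a winning strategy for the summary game. Alongside the summary play, currently at $y$, player $A$ builds a $\sigma$-play, currently at $x\in L\cap \mathit{Win}$. She maintains
$$x\sqsubseteq y\ \text{ if } y\in L_A,\qquad y\sqsubseteq x\ \text{ if } y\in L_B .$$
Initially $x=y$.

Suppose $y\in L_A$. The set $E_x$ of exits of $\sigma$-plays from $x$ is finite, and $(x,E_x)$ is valid. Player $A$ picks $(u,E)\in\mathcal B$ below it, which is legal as $u\sqsubseteq x\sqsubseteq y$. If $B$ answers $(p,v)\in E$, there is $(p,v')\in E_x$ with $v\sqsubseteq v'$. She extends the $\sigma$-play by a segment with exit $(p,v')$.

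Suppose $y\in L_B$ and $B$ picks $(u,E)$. Since $u\sqsubseteq y\sqsubseteq x$, the claim $(x,E)$ is valid, witnessed by some strategy $\tau$. The play of $\sigma$ against $\tau$ from $x$ is won by $A$, so it must have an exit $(p,v')$ below some $(p,v)\in E$. She picks $(p,v)$ and extends the $\sigma$-play to $v'$.

In both cases the invariant is preserved and $A$ is not stuck. The priority of each round is the greatest priority of the matching segment. An infinite summary play therefore has the same winner as the $\sigma$-play, namely $A$. ∎

**Theorem 2.8.** *Given an effective lossy game, a basis of $\mathit{Own}$ can be computed in the limit. If a word coding is also given, the computation is an $\omega^\Lambda$-approximation.*

*Proof.* Enumerate the valid claims, keeping a claim only if it is not above one kept earlier. The kept claims form a bad sequence, so their set $\mathcal B$ stabilizes, and it does so at a basis.

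At each stage, output the heads of claims in $\mathcal B$ that their owner wins in the summary game. This is computable, since only a finite part of that game is reachable from the heads. In the summary game, the owner wins from $y$ iff the owner wins from some head below $y$. By Lemma 2.7, the final output is thus a basis of $\mathit{Own}$.

Given a word coding $e$, represent $(u,E)$ by the finite set
$$\{\triangleright\, e(u)\}\cup\{p\,e(v):(p,v)\in E\},$$
where $\triangleright$ and the priorities are fresh letters. Bad sequences of claims become bad sequences of finite sets of words. The output changes only when a claim is kept, so Lemma 2.2(2) supplies the counter. ∎

## 3 Model checking lossy channel systems in the limit

### 3.1 Channel systems and weakly guarded terms

We use the model of [5]. A system has finitely many locations, FIFO channels, messages and rules. A rule sends a message ($!a$), receives one ($?a$), or is internal. It may carry a regular guard on the channel contents. Configurations are ordered by equality of locations and $\sqsubseteq$ on each channel. A step is a perfect step followed by arbitrary losses, so
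$$\mathit{Pre}=\mathit{Pre}_{\rm perf}\circ C_\uparrow,\qquad \widetilde{\mathit{Pre}}=\widetilde{\mathit{Pre}}_{\rm perf}\circ K_\downarrow ,$$
where a tilde denotes the dual operator. A *region* is a regular set of configurations. Regions are effectively closed under these operators and the Boolean operations, and inclusion between them is decidable [5].

*Formulas* of the modal μ-calculus are built from regions and variables using $\cup,\cap,\mathit{Pre},\widetilde{\mathit{Pre}},\mu,\nu$. *Model checking* asks whether a given configuration of a given system is in $[\![\varphi]\!]$, for a given closed $\varphi$.

**Definition 3.1.** A term built from regions and variables using $\cup,\cap,\mathit{Pre}_{\rm perf},\widetilde{\mathit{Pre}}_{\rm perf},C_\uparrow,K_\downarrow,\mu,\nu$ is *weakly guarded* if a $C_\uparrow$ or a $K_\downarrow$ stands between each binder and each occurrence of its variable.

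Polarity plays no role in this definition. Every formula is effectively equivalent to one whose bound variables are separated from their binders by modalities [14], and hence to a weakly guarded term. The transformation only unfolds fixpoints and replaces unguarded occurrences by constants, so it introduces no new type of binder.

### 3.2 Upper bounds

**Theorem 3.2.** *Every closed weakly guarded term $\varphi$ denotes a region. A description of this region has an $\omega^\Lambda$-approximation, uniformly in $\varphi$ and the system.*

*Proof.* Consider the usual model-checking parity game [4,10]. Its positions are pairs $(\psi,\rho)$ of a subterm occurrence and a configuration. Player $A$ moves at $\cup,\mathit{Pre}_{\rm perf},C_\uparrow$, and $B$ moves at their duals.

Take as loss positions the pairs $(C_\uparrow\psi,\rho)$ and $(K_\downarrow\psi,\rho)$. Their successors are the finitely many $(\psi,\rho')$ with $\rho'\sqsubseteq\rho$. Order them by equality of subterms and $\sqsubseteq$ on configurations. Condition 1 of Definition 2.3 is immediate, and condition 2 follows from weak guardedness. For a word coding, write one letter for the subterm and location, then the channel contents over disjoint copies of the message alphabet.

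A basis of $\mathit{Own}$ gives, for each subterm $C_\uparrow\psi$ or $K_\downarrow\psi$, the region where $A$ wins. Substitute these regions for the maximal such subterms of $\varphi$. No variable occurrence remains, so we can drop the binders and compute $[\![\varphi]\!]$. Apply this to each guess of Theorem 2.8. ∎

A closed formula is *alternation-free* if no $\mu$-subformula has a free $\nu$-variable, and vice versa. CTL translates into this fragment.

**Theorem 3.3.** *For alternation-free formulas, a description of $[\![\varphi]\!]$ has a $\Lambda$-approximation, uniformly in $\varphi$ and the system.*

*Proof.* Such a formula is a list of $d$ closed *blocks*. Each block has binders of a single type, may use earlier blocks as constants, and may be assumed weakly guarded.

We first show that $\mathit{Own}$ is uniformly c.e. for one block with given regular constants. By duality, assume that its binders are $\nu$, so that $A$ wins all infinite plays. By König's lemma, if $B$ wins he does so within a bounded number of moves. His winning positions are therefore c.e.

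Call $I\subseteq L$ *stable* if, from each position of $I$, player $A$ can ensure that she wins before the next loss position or that this position is in $I$. Her winning loss positions form the largest stable set. This set is regular, being $\mathit{Own}$ on $L_A$ and the complement of $\mathit{Own}$ on $L_B$. By weak guardedness, stability of a regular $I$ amounts to finitely many inclusions between fixpoint-free terms, so it is decidable. Her winning loss positions are therefore c.e. as well.

Enumerate $\mathit{Own}$, keeping only positions not above one kept earlier, and compute a region from the kept positions as in Theorem 3.2. Lemma 2.2(1) gives a counter at most $\omega^{\omega^n}$. Here $n$ can be chosen common to all blocks and independent of the values of the constants.

Now run all blocks in parallel, each using the current guesses for earlier blocks. When block $i$ keeps a new position, restart all later blocks. By induction on $i$, every block converges to its correct value. The tuple of counters $(\xi_1,\dots,\xi_d)$ decreases lexicographically at each change. With $\lambda=\omega^{\omega^{n+1}}$, use the counter $\lambda^{d-1}\xi_1+\dots+\xi_d<\lambda^d<\Lambda$. ∎

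## 4 Programming with lossy modalities

For $E\subseteq\Gamma^*\times\Gamma^*$ and $V\subseteq\Gamma^*$, define
$$\langle E\rangle V=\{x:\ u\sqsubseteq x\text{ and }y\sqsubseteq v\text{ for some }(u,v)\in E,\ y\in V\},\qquad [E]V=\overline{\langle E\rangle\overline V}.$$
We show that these modalities are expressible for every c.e. relation $E$.

Our systems have one channel, no guards, and a distinguished location $h$. Atomic propositions are sets of locations. Deadlocks can be removed by adding a sink reachable from every location, which affects none of the arguments.

The *trace* of a set $V$ of configurations is $\mathrm{tr}\,V=\{x\in\Gamma^*:(h,x)\in V\}$. A formula $\varphi$ *expresses* an operator $o$ on languages if $\mathrm{tr}\,\varphi(V_1,\dots,V_m)=o(\mathrm{tr}\,V_1,\dots,\mathrm{tr}\,V_m)$ for all $V_i$. The trace commutes with complements and with arbitrary unions and intersections. Expressible operators are therefore closed under composition, $\cup$, $\cap$ and duals. By transfinite induction on approximants, they are also closed under $\mu$ and $\nu$.

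**Rational relations.** Let $T$ be a finite transducer over $\Gamma$. The message alphabet consists of $\Gamma$, a copy $\hat\Gamma$, and a marker $\dashv$. We attach to $h$ a fresh set $K_T$ of locations that performs two passes.

1. On leaving $h$, send $\dashv$. Simulate $T$, receiving its input letters and sending hatted copies of its output letters. In a final state of $T$, receive $\dashv$.
2. Send $\dashv$. Repeatedly receive some $\hat a$ and send $a$. Finally receive $\dashv$ and return to $h$.

**Lemma 4.1.** *The operator $\langle T\rangle$ is expressed by $\mathit{Pre}\bigl(\mu Y.\,K_T\cap\mathit{Pre}(Y\cup(h\cap V))\bigr)$, and by the CTL formula $\exists\mathsf X\,\exists[K_T\,\mathsf U\,(h\wedge V)]$. If every cycle of $T$ reads a letter, no infinite run stays in $K_T$, and $\mu Y$ can be replaced by $\nu Y$.*

*Proof.* Both formulas assert a run from $(h,x)$ through $K_T$ to some $(h,y)\in V$. In such a run, the first pass reads a subword $u$ of $x$. When it receives the marker, the channel holds a subword of $\hat v$ for some $(u,v)\in T$. The second pass then leaves some $y\sqsubseteq v$. Conversely, any such $u,v,y$ are realized by losing messages only after the first and last steps.

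The first pass never sends letters of $\Gamma$, and the second never sends letters of $\hat\Gamma$. Under the extra hypothesis, each cycle in a pass consumes a letter that the pass cannot produce. So no infinite run stays in $K_T$, and the two fixpoints coincide. ∎

**Enumerable relations.** We now remove the restriction to transducers.

**Lemma 4.2.** *From an index of a c.e. relation $E$ over $\Gamma_0$, one can compute an alphabet $\Omega$ and transducers $\mathit{In},\mathit{Step},\mathit{Out}$ such that, for all $\Gamma\supseteq\Gamma_0\cup\Omega$ and $V\subseteq\Gamma^*$,*
$$\langle E\rangle V=\langle\mathit{In}\rangle\,\nu Y.\bigl(\langle\mathit{Step}\rangle Y\cap\langle\mathit{Out}\rangle V\bigr).\tag{1}$$
*Moreover, every cycle of $\mathit{Step}$ reads a letter.*

*Proof.* Let $M$ be a deterministic one-tape machine that accepts exactly the pairs in $E$, written on two tracks. Letters of $\Omega$ have four tracks: two *argument* tracks over $\Gamma_0$ and a blank, a *work* track for a configuration of $M$, and a *clock* track over $\{0,1\}$. For $z\in\Omega^*$, let $u(z)$ and $v(z)$ be the argument tracks with blanks erased. Put
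$$\mathit{In}=\{(u(z),z):z\in\Omega^*\},\qquad \mathit{Out}=\{(z,v(z)):z\in\Omega^*\}.$$
The letter-to-letter transducer $\mathit{Step}$ preserves the argument tracks and does one of two things.

- *Tick.* Turn a $1$ of the clock into $0$, and apply one step of $M$ to the work track within the available space. An accepting configuration is left unchanged.
- *Reset.* This requires an accepting work track, and argument tracks with blanks only at the end. Fill the clock with $1$'s, and put the initial configuration for $(u(z),v(z))$ on the work track.

An infinite $\mathit{Step}$-path from $z$ contains infinitely many resets, with an accepting computation between any two consecutive ones. Hence $(u(z),v(z))\in E$. Conversely, each $(u,v)\in E$ equals $(u(z),v(z))$ for some sufficiently long $z$ with an infinite path.

Let $x\in\langle E\rangle V$, witnessed by $(u,v)$. Every word on the corresponding infinite path lies in $\langle\mathit{Out}\rangle V$ and has a successor on the path. These words thus lie in the greatest fixpoint, and $x$ is in the right-hand side of (1).

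Conversely, let $x$ be in the right-hand side. We obtain words $z_0,z_1,\dots\in\Omega^*$ in the fixpoint, with $u(z_0)\sqsubseteq x$, where $z_{i+1}$ arises from $z_i$ by losses, one $\mathit{Step}$, and further losses. Lengths do not increase, so from some index $j$ on there are no losses. Then $(u(z_j),v(z_j))\in E$ and $u(z_j)\sqsubseteq x$. As $z_j\in\langle\mathit{Out}\rangle V$, some subword of $v(z_j)$ is in $V$. Hence $x\in\langle E\rangle V$. ∎

We write $\langle\mathit{Step}\rangle$ using $\nu$, as Lemma 4.1 allows. Then $\langle E\rangle$ and $[E]$ are expressed by compositions of formulas with a single type of binder each. Only the system depends on $E$; the formulas do not.

**Codes for ordinals.** We also need codes on which losses cannot increase the value.

**Lemma 4.3.** *Uniformly in $k$, there is a computable injection $\kappa$ from $\omega^{\omega^k}$ to words over $k+1$ letters, with decidable range, such that $\kappa(\delta)\sqsubseteq\kappa(\delta')$ implies $\delta\le\delta'$.*

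*Proof.* For $k=0$ use unary notation. For $k+1$, write $\delta$ in base $\omega^{\omega^k}$, without leading zeros and with a single digit for $0$. List the codes of the digits, separated by a fresh letter. If $\kappa(\delta)\sqsubseteq\kappa(\delta')$, either $\delta$ has fewer digits than $\delta'$, or the separators match and each digit of $\delta$ is at most the corresponding digit of $\delta'$. ∎

## 5 Matching lower bounds

Each reduction below starts from an approximation of a set and an input. We write $b_s\in\{0,1\}$ and $\gamma_s$ for the guess and the counter at stage $s$ on that input. We construct a system in which $(h,\varepsilon)$ satisfies a fixed formula iff $\lim b_s=1$.

### 5.1 Branching time without alternation

**Theorem 5.1.** *For some fixed CTL formula, model checking on one-channel LCS's without guards is many-one hard for the $\Lambda$-c.a. sets.*

*Proof.* Choose $k$ with $\gamma_0<\omega^{\omega^k}$. For $b\in\{0,1\}$, define the c.e. set
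$$P_b=\{\kappa(\delta):\ \gamma_s\le\delta<\omega^{\omega^k}\text{ for some $s$ with }b_s=b\}.$$
Let $\gamma_\infty$ be the final counter value. If the limit is $0$, then $P_1\subseteq P_0$. If it is $1$, then $\kappa(\gamma_\infty)\in P_1$, and all ordinals coded in $P_0$ exceed $\gamma_\infty$. In that case $\kappa(\gamma_\infty)\notin C_\uparrow P_0$ by Lemma 4.3. So the limit is $1$ iff
$$\varepsilon\in\langle\{\varepsilon\}\times\Gamma^*\rangle\,(C_\uparrow P_1\setminus C_\uparrow P_0).$$
Now $C_\uparrow P_b=\langle P_b\times\{\varepsilon\}\rangle\Gamma^*$. In (1), the conjunct $\langle\mathit{Out}\rangle\Gamma^*$ is trivial. The remaining fixpoint $\nu Y.\langle\mathit{Step}\rangle Y$ is expressed by $\exists\Box(h\vee K_{\mathit{Step}})$, since no run stays in $K_{\mathit{Step}}$ forever. The other modalities are rational, so Lemma 4.1 completes the CTL formula. ∎

### 5.2 One alternation

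To gain an exponential, we make a formula follow an adaptive sequence of halting queries.

Let $f,g:\Sigma^*\to\Sigma^*$ be partial computable functions that strictly increase length. The *orbit* of a word $c_0$ is given by
$$c_{i+1}=\begin{cases}f(c_i)&\text{if $f(c_i)$ is defined,}\\ g(c_i)&\text{otherwise,}\end{cases}$$
and stops when both are undefined.

Losses may corrupt $c_i$ while a query is being answered. To detect this, we define the upward closure $U$ of the orbit simultaneously with its complement. If the orbit is a bad sequence, its words are exactly the minimal words of $U$, so any loss from one of them leaves $U$.

Recall that the class $\Sigma^\mu_2$ is obtained from formulas with a single type of binder by composition and least fixpoints [4].

**Lemma 5.2.** *There is a fixed formula $\Phi\in\Sigma_2^\mu$ with the following property. From $c_0$ and programs for $f$, $g$ and a decidable set $\mathit{Acc}\subseteq\Sigma^*$, one can compute a one-channel LCS without guards such that, if the orbit is bad, then $(h,\varepsilon)\in[\![\Phi]\!]$ iff the orbit meets $\mathit{Acc}$.*

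*Proof.* Write $\underline w$ for the copy of $w$ in an alphabet disjoint from $\Sigma$. With $c,d,w$ ranging over $\Sigma^*$, consider the c.e. relations
$$\begin{aligned}
I&=\{(c_0,\varepsilon)\},& G&=\{(w,\,c\,\underline w)\},& S&=\{(c,d):d\sqsubseteq c,\ d\ne c\},\\
E_f&=\{(c\,\underline{f(c)},\,c)\},& E_g&=\{(c\,\underline{g(c)},\,c)\},& H&=\{(c,c):f(c)\text{ is defined}\},
\end{aligned}$$
and $J=\{(c,c):c\in\mathit{Acc}\}$. Let $\Gamma$ contain all the letters that Lemma 4.2 needs for them. Define
$$F(X,Z)=\langle I\rangle\Gamma^*\ \cup\ \langle G\rangle\Bigl([S]Z\cap\bigl(\langle E_f\rangle X\cup(\langle E_g\rangle X\cap[H]Z)\bigr)\Bigr).$$
Unfolding the definitions, $x\in F(X,Z)$ iff $c_0\sqsubseteq x$, or there are $c,d,w\in\Sigma^*$ such that

- (a) $w\sqsubseteq x$, $d\sqsubseteq c$ and $d\in C_\uparrow X$;
- (b) all proper subwords of $c$ are in $Z$;
- (c) either $f(d)\sqsubseteq w$, or else $g(d)\sqsubseteq w$ and every subword of $c$ in the domain of $f$ is in $K_\downarrow Z$.

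Let $U\subseteq\Gamma^*$ be the upward closure of the orbit. The orbit is bad and its lengths increase, so the $c_i$ are exactly the minimal words of $U$. Call $(X,Z)$ *$n$-correct* if, on words of length less than $n$, the set $X$ agrees with $U$ and $Z$ agrees with $\overline U$.

*Claim. If $(X,Z)$ is $n$-correct, then $F(X,Z)$ agrees with $U$ on words of length at most $n$.*

Let $|x|\le n$. Words above $c_0$ lie in both sets, so assume $c_0\not\sqsubseteq x$.

Suppose $x\in F(X,Z)$, with witnesses $c,d,w$. By (c), $|d|<|w|\le n$. So (a) gives $d\in U$, and hence $d\notin Z$. By (b), $d=c$. By (b) again, no proper subword of $c$ is in $U$, so $c=c_i$ for some $i$. In the first case of (c), $c_{i+1}=f(c)\sqsubseteq x$. In the second case, $f(c)$ is undefined because $c\notin Z$, and so $c_{i+1}=g(c)\sqsubseteq x$. Thus $x\in U$.

Conversely, suppose $c_{i+1}\sqsubseteq x$. Take $c=d=c_i$ and $w=c_{i+1}$. Since $|c|<n$, we have $c\in X$. All proper subwords of $c$ lie in $Z$, and hence in $K_\downarrow Z$. This gives (a) and (b). The first case of (c) holds if $f(c)$ is defined, and the second holds otherwise. The claim follows.

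Now consider the monotone system
$$X=F(X,Z),\qquad Z=\overline{F(\overline Z,\overline X)}.\tag{2}$$
If $(X,Z)$ is $n$-correct, so is $(\overline Z,\overline X)$. By the claim, an $n$-correct solution of (2) is $(n+1)$-correct. Every pair is $0$-correct, so the least solution $(X^*,Z^*)$ of (2) is $(U,\overline U)$.

The second right-hand side in (2) can be written without complements by dualizing $F$. By Bekić's principle [4], $X^*$ and $Z^*$ are then nested least fixpoints of the two right-hand sides. By Section 4, the set
$$\langle G\rangle\bigl([S]Z^*\cap\langle J\rangle X^*\bigr)$$
is therefore expressed by a fixed formula $\Phi\in\Sigma^\mu_2$. This set contains $\varepsilon$ iff some $c\in\Sigma^*$ has a subword in $\mathit{Acc}\cap U$ but no proper subword in $U$. That holds iff some $c_i$ is in $\mathit{Acc}$. ∎

**Theorem 5.3.** *Model checking $\Phi$ on one-channel LCS's without guards is many-one hard for the $\omega^\Lambda$-c.a. sets.*

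*Proof.* We determine the final counter value in binary, starting from its most significant digit.

Write $\gamma_s$ as a sum of strictly decreasing powers $2^\delta$, and let $D_s$ be the finite set of exponents. It is computable from the Cantor normal form, since $\omega^\xi\cdot2^j=2^{\omega\cdot\xi+j}$. As $\gamma_s<\omega^\Lambda$, all exponents are below $\Lambda$. Choose $\delta_0<\Lambda$ above all elements of $D_0$, and hence of every $D_s$. Choose $k$ with $\delta_0<\omega^{\omega^k}$.

Call $(\delta,s)$ *settled* if $D_t$ and $D_s$ have the same elements $\ge\delta$ for all $t\ge s$. Code $(\delta,s)$ by the word $c(\delta,s)=\kappa(\delta)\#^s$, where $\#$ is a fresh letter. Start from $c_0=c(\delta_0,0)$, which codes a settled pair.

A word $c=c(\delta,s)$ is *final* if $D_s$ has no element below $\delta$. Let $\mathit{Acc}$ consist of the final words with $b_s=1$. If $c$ is not final, let $\delta'$ be the largest element of $D_s$ below $\delta$, and put
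$$\begin{aligned}
f(c)&=c(\delta',t)\quad\text{for the least $t>|c|$ with $\delta'\notin D_t$, if there is one,}\\
g(c)&=c(\delta',|c|+1).
\end{aligned}$$
On all other words, $f$ and $g$ are undefined. Both functions are partial computable and strictly increase length.

Every word of the orbit codes a settled pair. Indeed, let $(\delta,s)$ be settled and not final. For $t\ge s$, let $\ell_t$ be the part of $\gamma_t$ formed by the exponents below $\delta$. The higher part is constant, so $\ell_t$ is non-increasing, and $\ell_s<2^{\delta'+1}$. Hence no $D_t$ with $t\ge s$ has an element strictly between $\delta'$ and $\delta$. Moreover $\delta'\in D_t$ iff $\ell_t\ge2^{\delta'}$, so once $\delta'$ disappears it never returns. As $|c|\ge s$, the word $f(c)$ codes a settled pair whenever it is defined. If it is undefined, then $\delta'\in D_t$ for all $t>|c|$, and $g(c)$ codes a settled pair.

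The ordinals along the orbit strictly decrease. The orbit is therefore bad, by Lemma 4.3, and ends at its only final word $c(\delta,s)$. This pair is settled and its part below $\delta$ is $0$, so the counter never changes after stage $s$. Thus $b_s$ is the limit, and the orbit meets $\mathit{Acc}$ iff the limit is $1$. Lemma 5.2 concludes. ∎

### 5.3 The exact degrees

Theorems 3.2, 3.3, 5.1 and 5.3 combine into the main result.

**Theorem 5.4 (Degrees of model checking).** *On LCS's with regular guards and regular atomic propositions:*

1. *model checking the modal μ-calculus is many-one complete for the $\omega^{\omega^{\omega^\omega}}$-c.a. sets;*
2. *model checking CTL, or the alternation-free μ-calculus, is many-one complete for the $\omega^{\omega^\omega}$-c.a. sets.*

*Hardness holds for a fixed formula (in $\Sigma_2^\mu$ and in CTL, respectively), one channel, no guards, and sets of locations as propositions. The message alphabet is part of the input.*

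**Corollary 5.5.** *Both problems are Turing equivalent to the halting problem, but neither is truth-table reducible to it. The first is not truth-table reducible to the second.*

*Proof.* The halting problem is $\omega$-c.a., so it reduces to both problems. Fact 2.1 gives the converse Turing reductions. For $\alpha\in\{\omega,\Lambda\}$, the $\alpha$-c.a. sets are closed under truth-table reductions: take the natural sum of the counters of the finitely many queries. Any of the excluded reductions would thus contradict the strictness in Fact 2.1. ∎

## 6 Conclusion

On lossy channel systems, the guards $C_\uparrow$ and $K_\downarrow$ give finite convergence whatever their polarity, provided one enumerates claims instead of iterating approximants. What the wrong polarity takes away is the ability to detect convergence. The ordinal needed to bound the changes of mind is $\omega^{\omega^\omega}$ without alternation, and exactly one exponential higher at every alternation depth from the first on.

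The first part of Theorem 2.8 uses no property of words, so it applies to other effective lossy games, such as those on lossy counter machines. Our lower bounds use growing message alphabets. We have not determined the exact levels for counters, or for a fixed alphabet and a fixed number of channels.
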